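# Initial-State Pessimism for Convex Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Apprenticeship learning, constrained control and approachability all maximize a concave function of a policy's occupancy measure. With unknown dynamics, the available online guarantees for this problem exceed those for a scalar reward by a factor as large as the number of states $S$. We show that this factor is unnecessary. Our critic bounds a single number, the utility of the returned policy, and need not be accurate at any state. With $A$ actions and horizon $H$, any Lipschitz concave utility can be optimized to accuracy $\varepsilon$ in $\widetilde O(H^3SA/\varepsilon^2+H^3S^2A/\varepsilon)$ episodes, which matches the scalar lower bound for $\varepsilon\le 1/S$. A second algorithm is linear in $S$ for every $\varepsilon$. With a generative model, we attain the scalar rate $\widetilde O(SA/((1-\gamma)^3\varepsilon^2))$ at all accuracies. Adaptive sampling is essential: every fixed allocation of samples needs $\Omega(S^2A/\log S)$ of them.

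## 1 Introduction

Many goals in reinforcement learning (RL) cannot be written as one reward. An agent may have to match a demonstrator, satisfy many constraints, or steer a vector of payoffs into a target set. In each case it maximizes a concave function of its state-action occupancy. This paper asks whether such a goal takes more data to learn than a scalar reward.

The problem is known as convex RL, and its special cases have been studied for decades (Altman, 1999; Abbeel and Ng, 2004; Hazan et al., 2019; Brantley et al., 2020; Zahavy et al., 2021). For a scalar reward, $\widetilde\Theta(H^3SA/\varepsilon^2)$ episodes are necessary and sufficient. For apprenticeship learning, Shani et al. (2022) use $\widetilde O(H^4S^2A/\varepsilon^2)$ episodes. Xu et al. (2023) reduce this to $\widetilde O(H^3S^2A/\varepsilon^2)$ by an argument that covers all Lipschitz utilities. For approachability with $m$-dimensional payoffs, the leading term is $\min\{m,S\}H^4SA/\varepsilon^2$ (Yu et al., 2021; Miryoosefi and Jin, 2022).

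To our knowledge, it has remained open whether the extra factor $S$, or $\min\{m,S\}$, is needed. It can be avoided for particular objectives such as entropy (Tiapkin et al., 2023). It can also be avoided with a generative model, at a suboptimal cost in the horizon (Zhang et al., 2021; Bai et al., 2023). In general, however, the rewards that linearize a concave utility depend on the data, so pointwise confidence bounds must hold for all of them at once. Such uniformity has a real price: the factor is necessary when the reward is revealed after exploration (Jin et al., 2020; Wu et al., 2021).

We remove the factor using a primal-dual method, which we frame by analogy with the Bellman-consistent pessimism of Xie et al. (2021). In offline RL with one reward, they replace pointwise bonuses by a critic that minimizes its initial-state value plus a squared Bellman penalty, and they pair it with a no-regret actor. In linear MDPs, initial-state pessimism saves them a factor of the dimension. Our critic for concave utilities has a similar form. Requiring pessimism for only one number saves the factor $S$, and the squared penalty gives the optimal horizon dependence. We first treat generative models (Theorem 1) and then show how ordinary episodes can supply the required samples (Theorem 2).

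## 2 Preliminaries

**Markov decision processes.** Let $\mathcal S$ and $\mathcal A$ be finite, with $A=|\mathcal A|\ge2$. Write $\mathcal X=\mathcal S\times\mathcal A$ and $N=|\mathcal X|$. From $x=(s,a)$ the process moves to $s'\sim P(\cdot|x)$ in $\mathcal S\cup\{\bot\}$, where $\bot$ is terminal. It starts at $s_0$. Under every policy and from every state, the expected number of remaining steps is at most $H$. Two cases are of interest.

- In an *episodic* MDP there are layers $\mathcal S_1=\{s_0\},\dots,\mathcal S_H$ with at most $S$ states each, so $N\le HSA$.
- In a *discounted* MDP each step terminates with probability $1-\gamma$, so $H=1/(1-\gamma)$ and $N=SA$.

The occupancy $d^\pi(x)$ is the expected number of visits to $x$, and $\|d^\pi\|_1\le H$. Any $d\in\mathbb R_+^{\mathcal X}$ defines a policy $\pi_d(a|s)\propto d(s,a)$, taken to be uniform where $d(s,\cdot)=0$. Policies of this form realize all occupancies (Altman, 1999).

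**Concave utilities.** The learner knows a function $F$ but not $P$. It seeks to maximize $J(\pi)=F(d^\pi)$. Let $\pi^\star$ be a stationary maximizer and $J^\star=J(\pi^\star)$.

**Assumption 1.** $F:\mathbb R_+^{\mathcal X}\to\mathbb R$ is concave and has a supergradient $\nabla F(d)\in[-1,1]^{\mathcal X}$ at every $d$.

Thus $F$ is 1-Lipschitz in $\ell_1$. No smoothness is assumed, and linear $F$ gives standard RL.

**Access to the environment.** A *generative model* returns an independent draw from $P(\cdot|x)$ for any queried $x$. An *online* learner can only run episodes from $s_0$.

**Bellman residuals.** The critic class is $\mathcal V=[-2H,2H]^{\mathcal S}$, and all state functions vanish at $\bot$. For $d\ge0$, define
$$
L(d,V)=V(s_0)+\sum_{x=(s,a)}d(x)\,\mathbb E_{s'\sim P(\cdot|x)}[V(s')-V(s)],
$$
$$
\mathcal E(d,V)=\sum_{x=(s,a)}d(x)\,\mathbb E_{s'\sim P(\cdot|x)}\big[(V(s')-V(s))^2\big].
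$$
Telescoping gives $L(d^\pi,V)=0$ for every $\pi$ and $V$.

## 3 Generative-Model Results with Initial-State Pessimism

Our actor proposes vectors $d$ that need not be occupancies of any policy. The critic lowers their nominal utility to
$$
\underline J_\beta(d)=F(d)+\min_{V\in\mathcal V}\big\{L(d,V)+\beta\,\mathcal E(d,V)\big\}.
$$
A true occupancy loses nothing, since $\underline J_0(d^\pi)=J(\pi)$. For every other proposal, this quantity is still nearly a lower bound.

**Lemma 1 (Pessimism).** If $d\ge0$, $\|d\|_1\le3H$ and $0\le\beta\le1/(8H)$, then $\underline J_\beta(d)\le J(\pi_d)+24\beta H^2$.

**The algorithm.** Fix a nonempty compact convex set $D\subseteq\{d\ge0:\|d\|_1\le3H\}$. Let $\mathcal X_D$ be the coordinates that are not identically zero on $D$.

> **Algorithm 1.** Input: $D$, number of rounds $n$, coefficient $\lambda$.
>
> For $t=1,\dots,n$:
>
> 1. Actor: $\displaystyle d_t=\arg\max_{d\in D}\ \frac\lambda2\sum_{i<t}\delta_i(V_i)\frac{d(x_i)}{d_i(x_i)}+\sum_{x\in\mathcal X_D}\log d(x)$.
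> 2. Critic: $\displaystyle V_t=\arg\min_{V\in\mathcal V}\ \sum_{i<t}\big[z_i(V)+\lambda z_i(V)^2\big]+\lambda\|V\|_2^2$.
> 3. Put $r_t=\nabla F(d_t)$. Select $x_t=(s_t,a_t)$ with probability $d_t(x_t)/(3H)$, query $s_t'$, and set $\delta_t(V)=r_t(x_t)+V(s'_t)-V(s_t)$. With the remaining probability, make no query, set $\delta_t\equiv0$, and omit this round from the actor's sum.
> 4. Put $z_t(V)=V(s_0)/(3H)+\delta_t(V)$.
>
> Output $\widehat\pi=\pi_{\bar d}$, where $\bar d=\frac1n\sum_td_t$.

Each round needs one supergradient and two convex programs, which we take to be solved exactly.

**Theoretical analysis.** We state the guarantee for a general $D$, as needed in Section 4.

**Theorem 1.** Let $\iota=\log(10Hn)$ and $\lambda=\min\{1/(48H),\sqrt{N\iota/(Hn)}\}$. Then
$$
\max_{d\in D}\underline J_0(d)-\mathbb E\,J(\widehat\pi)\le O\left(\sqrt{\frac{H^3N\iota}{n}}+\frac{H^2N\iota}{n}\right).
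$$

Taking $D$ as large as allowed, so that it contains $d^{\pi^\star}$, gives the following.

**Corollary 1 (Competing with the optimal policy).** For every $\varepsilon\in(0,H]$, $\widetilde O(H^3N/\varepsilon^2)$ queries ensure $J^\star-\mathbb EJ(\widehat\pi)\le\varepsilon$. In a discounted MDP this is $\widetilde O(SA/((1-\gamma)^3\varepsilon^2))$.

This is the minimax rate for a scalar reward (Azar et al., 2013). It was also known for one linear constraint with relaxed feasibility (Vaswani et al., 2022).

**Comparison with Xie et al. (2021).** Their analysis and ours rest on the same two properties: the regularized critic is pessimistic for every candidate, and it is tight for the comparator. They subtract the conditional variance from the squared residual. We keep it, because the actor's regret is governed by exactly this second moment. The critic therefore pays for the noise it passes to the actor, and Lemma 1 shows that the payment is small.

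**Comparison with primal-dual methods.** The term $L$ comes from the linear programming Lagrangian. Stochastic primal-dual methods based on it scale as $(1-\gamma)^{-4}$ or worse (Wang, 2020; Jin and Sidford, 2020; Zhang et al., 2021; Bai et al., 2023). A quadratic augmentation of that Lagrangian appears in Dai et al. (2018). Our actor uses the log-barrier method (see Wei and Luo, 2018), and our critic's regret bound follows Hazan et al. (2007). Lemma 1 extends the total-variance argument of Azar et al. (2013) to vectors that violate the flow equations.

**Necessity of adaptive sampling.** For a scalar reward, querying every pair equally often is optimal. For concave utilities, no fixed allocation is, however the data are processed.

**Proposition 1.** There is an absolute constant $\varepsilon_0>0$ such that, for $H=3$ and all large $S$, some utility satisfying Assumption 1 has the following property. Any learner that fixes its number of queries to each pair in advance, and is $\varepsilon_0$-optimal with probability at least $2/3$ in every episodic MDP, makes $\Omega(S^2A/\log S)$ queries.

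*Proof sketch of Theorem 1.* The actor's regret is $\widetilde O(N/\lambda)$ plus $\lambda$ times the sum of squared residuals. The critic includes that sum in its own loss and has regret $\widetilde O(N/\lambda)$. Uniform concentration over $\mathcal V$ is needed only for one sum along the whole sample path, so it also costs $\widetilde O(N/\lambda)$. Together these show that $\underline J_{6\lambda}(\bar d)$ is nearly as large as $\max_D\underline J_0$. Lemma 1 transfers the bound to $\widehat\pi$. Full proofs are in Appendices A and B.

## 4 Online Algorithm — Supplying Queries from Episodes

We now consider episodic MDPs without a generative model. Algorithm 1 queries $x$ at a rate proportional to $d_t(x)$, so it suffices to visit $x$ at a comparable rate. This requires the dynamics only up to constant factors. The online algorithm adds three components.

1. A coarse exploration phase, in the style of Ménard et al. (2021), builds a multiplicatively accurate model like that of Qiao et al. (2022).
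2. The actor is restricted to vectors that this model shows to be reachable.
3. Observed transitions wait in queues until they are queried. Tarbouriech et al. (2021) also separate sample requests from their collection.

Let $\zeta=\log(10NSK^2)$. Given visit counts $c(x)$ and empirical transitions $\widehat P$, define, for nonterminal $s'$ in the layer after $x$,
$$
\widetilde P(s'|x)=\Big(1+\frac1{2H}\Big)\Big(\widehat P(s'|x)-\frac{3H\zeta}{c(x)}\Big)_+,
\qquad b(x)=\min\Big\{1,\frac{9SH\zeta}{c(x)}\Big\}.
$$
When $c(x)=0$, set $\widetilde P=0$ and $b=1$. Call $x$ *known* if $b(x)<1$. By backward induction, let
$$
U(s)=\max_a\min\Big\{1,\ b(s,a)+\sum_{s'}\widetilde P(s'|s,a)U(s')\Big\}.\tag{1}
$$

> **Algorithm 2.** Input: $K$.
>
> 1. For $k=1,\dots,K$, compute $(\widetilde P_k,b_k,U_k)$ from the first $k-1$ episodes and run a policy $\pi_k$ that is greedy in (1). Keep the triple $(\widetilde P,b,U)$ with the smallest $U_k(s_0)$.
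> 2. Let $D$ consist of all $d\ge0$ supported on known pairs such that $\|d\|_1\le3H$, $\sum_ad(s_0,a)\le1$, and $\sum_ad(s',a)\le\sum_xd(x)\widetilde P(s'|x)$ for all $s'\ne s_0$.
> 3. Create an empty first-in-first-out queue for each pair. From now on, append every observed next state to its pair's queue. Run each of $\pi_1,\dots,\pi_K$ once more.
> 4. Run Algorithm 1 on $D$ with $n=HK$ and $\lambda$ as in Theorem 1. Before the query of round $t$, make three independent trials, each of which runs an episode of $\pi_{d_t}$ with probability $1/H$. Answer the query by removing the oldest entry of its queue.
>
> Abort with an arbitrary policy if a queried queue is empty or Step 4 requests more than $6K$ episodes.

### 4.1 Analysis of Algorithm 2

**Theorem 2.** Algorithm 2 uses at most $8K$ episodes, and
$$
J^\star-\mathbb EJ(\widehat\pi)\le
\underbrace{O\left(\sqrt{\frac{H^3SA\,\zeta}{K}}\right)}_{\text{optimization}}
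+\underbrace{O\left(\frac{H^3S^2A\,\zeta^2}{K}\right)}_{\text{coarse exploration}}.
$$

**Optimality.** The sample complexity is $\widetilde O(H^3SA/\varepsilon^2+H^3S^2A/\varepsilon)$. For $\varepsilon\le1$, this improves on $H^3S^2A/\varepsilon^2$ by a factor of $\min\{S,1/\varepsilon\}$. Linear utilities already require $\Omega(H^3SA/\varepsilon^2)$ episodes when $S$ exceeds a constant, $H\gtrsim\log S$ and $\varepsilon/H$ is below a constant (Domingues et al., 2021). Under these conditions, Theorem 2 is minimax optimal up to logarithms for $\varepsilon\le1/S$.

**Coarse accuracies.** The second term is quadratic in $S$. A different algorithm removes it at a cost in the horizon.

**Theorem 3.** For every $\varepsilon\in(0,H]$, an online learner using $\widetilde O(H^8SA/\varepsilon^2)$ episodes returns a mixture policy $\widehat\pi$ with $J^\star-\mathbb EJ(\widehat\pi)\le\varepsilon$.

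Regret bounds of order $\sqrt S$ for adversarial rewards are related (Tiapkin et al., 2025; Kulkarni et al., 2026). The first assumes a reward sequence fixed in advance, whereas our rewards depend on the data. A bound of that kind for adaptive sequences would give another route to linear dependence on $S$.

*Proof sketch of Theorem 2.* Every $d\in D$ satisfies $d\le e\,d^{\pi_d}$, so the queues fill faster than they drain. With high probability, the run therefore coincides with a generative-model run. The set $D$ also contains a truncation of $d^{\pi^\star}$ that loses at most $3HU(s_0)$ in pessimistic utility. A counting argument bounds $U(s_0)$. Appendix C proves Theorems 2 and 3.

### 4.2 Results for Specific Utilities

**Corollary 2.** Each task below can be solved online, with probability at least $1-\delta$, in
$$
\widetilde O\left(\min\left\{\frac{H^3SA}{\varepsilon^2}+\frac{H^3S^2A}{\varepsilon},\ \frac{H^8SA}{\varepsilon^2}\right\}\right)
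$$
episodes, where $\widetilde O$ also hides powers of $\log(1/\delta)$.

1. *Approachability.* Given payoffs $R(x)\in\mathbb R^m$ with $\|R(x)\|\le1$ in any norm, minimize to within $\varepsilon$ the distance from $\sum_xd^\pi(x)R(x)$ to a closed convex set.
2. *Apprenticeship learning.* Given a compact $\mathcal R\subseteq[-1,1]^{\mathcal X}$ and an estimate $\widehat d$ of an expert's occupancy $d^E$, ensure
$$\max_{r\in\mathcal R}\langle r,d^E-d^{\widehat\pi}\rangle\le\varepsilon+2\max_{r\in\mathcal R}|\langle r,\widehat d-d^E\rangle|.$$
3. *Constraints.* Given jointly feasible constraints $G_j(d^\pi)\ge0$, $j\le m$, with each $G_j$ satisfying Assumption 1, attain the constrained optimum of $F$ to within $\varepsilon$ while violating each constraint by at most $\varepsilon$.

The bound does not depend on $m$ or on $\mathcal R$.

## 5 Conclusions

Concave utilities have the same leading sample complexity as scalar rewards. The extra factor in earlier online bounds is the cost of pointwise confidence for all rewards, which a critic that is pessimistic about one number avoids.

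Two questions remain. We have not determined the optimal power of $H$ for online learning when $\varepsilon>1/S$. Our guarantees also concern only the returned policy, and they do not bound regret during learning.

# Appendix

## A Bounding the Pessimistic Utility

**Proof of Lemma 1.** Let $\pi=\pi_d$ and $\rho=\nabla F(d^\pi)$. Let $V$ be the value function of $\pi$ for the reward $\rho$, so $|V|\le H$. Since $d(s,\cdot)$ is proportional to $\pi(\cdot|s)$, the Bellman equation gives, at every $s$,
$$
\sum_ad(s,a)\,\mathbb E[V(s')-V(s)\mid s,a]=-\sum_ad(s,a)\rho(s,a).\tag{2}
$$
Summing over $s$ yields $L(d,V)=\langle\rho,d^\pi-d\rangle$. By concavity,
$$
F(d)+L(d,V)\le J(\pi).\tag{3}
$$
Next, combine (2) with the identity $(v'-v)^2=v'^2-v^2-2v(v'-v)$:
$$
\mathcal E(d,V)=L(d,V^2)-V(s_0)^2+2\sum_{s,a}d(s,a)V(s)\rho(s,a)\le L(d,V^2)+6H^2.
$$
Put $W=V-4\beta V^2$. Because $8\beta H\le1$, we have $W\in\mathcal V$, and $v\mapsto v-4\beta v^2$ is 2-Lipschitz on $[-H,H]$. Hence $\mathcal E(d,W)\le4\mathcal E(d,V)$. As $L(d,\cdot)$ is linear,
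$$
L(d,W)+\beta\mathcal E(d,W)\le L(d,V)+4\beta\big[\mathcal E(d,V)-L(d,V^2)\big]\le L(d,V)+24\beta H^2.
$$
Add $F(d)$ and apply (3). ∎

## B Detailed Proofs for Section 3

Let $\ell_t(V)=z_t(V)+\lambda z_t(V)^2$, and let $\mathbb E_t$ condition on the rounds before $t$. For $V\in\mathcal V$ we have $|\delta_t(V)|\le5H$ and $|z_t(V)|\le6H$, so $\lambda|z_t(V)|\le1/8$. The sampling rule gives
$$
\mathbb E_tz_t(V)=\frac{\langle r_t,d_t\rangle+L(d_t,V)}{3H},
\qquad
\mathbb E_tz_t(V)^2\le\frac{2\mathcal E(d_t,V)}{3H}+6.\tag{4}
$$

### B.1 Supporting Lemmas

**Lemma 2 (Actor).** Fix $d\in D$ and let $\tilde d=(1-1/n)d+d_1/n$. Then
$$
\mathbb E\sum_t\frac{\langle r_t,\tilde d\rangle+L(\tilde d,V_t)}{3H}\le\mathbb E\sum_t\ell_t(V_t)+\lambda n+\frac{2N\log n}{\lambda}.
$$

*Proof.* Let $\Psi_t$ be the actor's objective after $t$ rounds, so $d_t$ maximizes $\Psi_{t-1}$. The barrier makes $d_t$ positive on $\mathcal X_D$. For $d'\in D$, put $u_x=d'(x)/d_t(x)$. First-order optimality gives
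$$
\Psi_{t-1}(d')\le\Psi_{t-1}(d_t)+\sum_{x\in\mathcal X_D}(\log u_x-u_x+1).
$$
Every summand is nonpositive. With $y_t=\lambda\delta_t(V_t)/2\in[-1/2,1/2]$, it follows that
$$
\max\Psi_t-\max\Psi_{t-1}\le\sup_{u>0}\{y_tu+\log u-u+1\}=-\log(1-y_t)\le y_t+y_t^2.
$$
Sum over $t$, evaluate $\Psi_n$ at $\tilde d$, and use $\tilde d\ge d_1/n$:
$$
\sum_t\delta_t(V_t)\frac{\tilde d(x_t)}{d_t(x_t)}\le\sum_t\Big[\delta_t(V_t)+\frac\lambda2\delta_t(V_t)^2\Big]+\frac{2N\log n}\lambda .
$$
Add $\sum_tV_t(s_0)/(3H)$ to both sides and use $\delta_t(V_t)^2\le2z_t(V_t)^2+1$. Since $\tilde d$ is deterministic, taking expectations proves the claim. ∎

**Lemma 3 (Critic).** On every sample path, $\sum_t\ell_t(V_t)\le\min_{V\in\mathcal V}\sum_t\ell_t(V)+2N\iota/\lambda$.

*Proof.* The function $z_t$ is affine, with gradient $g_t$ satisfying $\|g_t\|_1\le3$. Let $\Phi_t$ be the critic's objective after $t$ rounds. It is quadratic with Hessian $2\lambda M_t$, where $M_t=I+\sum_{i\le t}g_ig_i^\top$. Expand $\Phi_t$ around $V_t$ and use the optimality of $V_t$ for $\Phi_{t-1}$. For every $V\in\mathcal V$,
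$$
\Phi_t(V)\ge\Phi_t(V_t)+(1+2\lambda z_t(V_t))\langle g_t,V-V_t\rangle+\lambda\|V-V_t\|_{M_t}^2
\ge\Phi_t(V_t)-\frac{g_t^\top M_t^{-1}g_t}{\lambda}.
$$
Thus $\ell_t(V_t)\le\min\Phi_t-\min\Phi_{t-1}+g_t^\top M_t^{-1}g_t/\lambda$. Moreover,
$$
\sum_tg_t^\top M_t^{-1}g_t=\sum_t\Big(1-\frac{\det M_{t-1}}{\det M_t}\Big)\le\log\det M_n\le N\log(1+9n).
$$
Sum over $t$ and bound the ridge term by $4\lambda H^2N\le N/\lambda$. ∎

**Lemma 4 (Concentration).** Let $\Delta(V)=\sum_t[\ell_t(V)-\mathbb E_tz_t(V)-3\lambda\mathbb E_tz_t(V)^2]$. Then $\mathbb E\max_{V\in\mathcal V}\Delta(V)\le N\iota/\lambda+9$.

*Proof.* Fix $V$. We have $|\lambda\ell_t|\le1$ and $\ell_t^2\le2z_t^2$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
$$
\mathbb E_te^{\lambda\ell_t}\le\exp\big(\lambda\mathbb E_tz_t+3\lambda^2\mathbb E_tz_t^2\big).
$$
Hence $\mathbb Ee^{\lambda\Delta(V)}\le1$. The class $\mathcal V$ has a $1/n$-net in the supremum norm with at most $(4Hn+1)^N$ points. By Jensen's inequality, the expected maximum of $\Delta$ over this net is at most $N\iota/\lambda$. Finally, $\Delta$ is $9n$-Lipschitz in the supremum norm. ∎

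### B.2 Proof of Theorem 1

The map $L(\cdot,V)$ is affine and $\mathcal E(\cdot,V)$ is linear. By (4), every $V\in\mathcal V$ therefore satisfies
$$
\frac{3H}n\sum_t\ell_t(V)\le\frac1n\sum_t\langle r_t,d_t\rangle+L(\bar d,V)+6\lambda\mathcal E(\bar d,V)+54\lambda H+\frac{3H}n\max_{\mathcal V}\Delta .
$$
Minimize over $V$ and apply Lemmas 2–4:
$$
\mathbb E\,\frac1n\sum_t\big[\langle r_t,\tilde d-d_t\rangle+L(\tilde d,V_t)\big]
\le\mathbb E\big[\underline J_{6\lambda}(\bar d)-F(\bar d)\big]+O\Big(\lambda H+\frac{HN\iota}{\lambda n}\Big).
$$
Concavity gives $\langle r_t,\tilde d-d_t\rangle\ge F(\tilde d)-F(d_t)$ and $\frac1n\sum_tF(d_t)\le F(\bar d)$. So the left side is at least $\underline J_0(\tilde d)-\mathbb EF(\bar d)$.

The function $\underline J_0$ is $5H$-Lipschitz in $\ell_1$, and $\|\tilde d-d\|_1\le6H/n$. Since $6\lambda\le1/(8H)$, Lemma 1 applies to $\bar d$. We conclude that
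$$
\underline J_0(d)-\mathbb EJ(\widehat\pi)\le O\Big(\lambda H^2+\frac{HN\iota}{\lambda n}\Big).
$$
Substituting $\lambda$ proves the theorem. ∎

### B.3 Proof of Proposition 1

We use the following lower bound of Valiant and Valiant (2011). There are constants $0<\alpha_1<\alpha_2\le2$ such that distinguishing $\|p-u\|_1\le\alpha_1$ from $\|p-u\|_1\ge\alpha_2$ with probability $2/3$ requires $\Omega(m/\log m)$ samples from $p$. Here $u$ is uniform on $m$ points.

Let layer 2 have $S$ states. Let layer 3 have $m=S-1$ test states and one safe state. Writing $y_j=\sum_ad(j,a)$, set
$$
F(d)=-\frac12\sum_{j=1}^m\Big|y_j-\frac1m\sum_{i=1}^my_i\Big|-\frac{\alpha_1+\alpha_2}4\,y_{\rm safe}.
$$
This satisfies Assumption 1.

A fixed allocation of $n$ queries gives at most $n/(SA)$ of them to some layer-2 pair $(s^*,a^*)$. Let every action at $s_0$ lead to $s^*$. Let $(s^*,a^*)$ lead to a test state drawn from $p$, and let all other layer-2 pairs lead to the safe state. A policy that takes $a^*$ at $s^*$ with probability $q$ has utility
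$$
-\frac q2\|p-u\|_1-(1-q)\frac{\alpha_1+\alpha_2}4 .
$$
The slope in $q$ is at least $(\alpha_2-\alpha_1)/4$ under the first hypothesis and at most $-(\alpha_2-\alpha_1)/4$ under the second. For $\varepsilon_0=(\alpha_2-\alpha_1)/10$, checking whether $q>1/2$ therefore solves the testing problem. Hence $n/(SA)=\Omega(S/\log S)$. ∎

## C Detailed Proofs for Section 4

We use one standard fact twice. Suppose $C$ is a sum of adapted Bernoulli variables and $\mu$ is the sum of their conditional means. Then $\mathbb Ee^{C-(e-1)\mu}\le1$, so
$$
\Pr(C>2\mu+y)\le e^{-y}.\tag{5}
$$

### C.1 Proof of Theorem 2

**The coarse model.** Let $\mu(x)=\sum_{k\le K}d^{\pi_k}(x)$. Let $\mathcal G$ be the event that, throughout Step 1 and for all $x$ and $s'$,
$$
|\widehat P(s'|x)-P(s'|x)|\le\frac{P(s'|x)}{4H}+\frac{3H\zeta}{c(x)},
\qquad c(x)\le2\mu(x)+\zeta .
$$
The first bound follows from Bernstein's inequality and $\sqrt{2P\zeta/c}\le P/(4H)+2H\zeta/c$. The second follows from (5). A union bound gives $\Pr(\mathcal G^c)\le(2NSK+N)e^{-\zeta}\le1/K$. On $\mathcal G$, every model from Step 1 satisfies
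$$
\widetilde P\le(1+1/H)P,\qquad \sum_{s'\in\mathcal S}\big(P(s'|x)-\widetilde P(s'|x)\big)_+\le b(x).\tag{6}
$$

Unrolling (1) with (6) gives $U_k(s_0)\le e\langle d^{\pi_k},b_k\rangle$. Each pair is visited at most once per episode, so
$$
\mathbb E\sum_k\langle d^{\pi_k},b_k\rangle\le N\big(1+9SH\zeta(1+\log K)\big).
$$
The selected triple therefore satisfies
$$
\mathbb E[U(s_0)\mathbf 1_{\mathcal G}]=O(H^2S^2A\zeta^2/K).\tag{7}
$$
From here on, condition on an outcome of Step 1 in $\mathcal G$.

**The comparator.** Run $\pi^\star$ with two forms of killing. Kill it when it selects a pair that is not known, without counting that visit. Between layers, use the kernel $\min\{P,\widetilde P\}$ and kill the missing mass. Let $d^\circ$ be the resulting occupancy and $p^\circ$ the probability of being killed.

Then $d^\circ\in D$ and $\|d^\circ-d^{\pi^\star}\|_1\le Hp^\circ$. Backward induction using (1) and (6) gives $p^\circ\le U(s_0)$. Moreover,
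$$
L(d^\circ,V)=\sum_sV(s)\Big[\mathbf 1\{s=s_0\}+\sum_xd^\circ(x)P(s|x)-\sum_ad^\circ(s,a)\Big].
$$
The brackets are nonnegative and sum to $p^\circ$. Thus $|L(d^\circ,V)|\le2Hp^\circ$ on $\mathcal V$, and
$$
\underline J_0(d^\circ)\ge J^\star-3HU(s_0).\tag{8}
$$

**The queues.** For $d\in D$, induction over the layers using (6) gives $d\le e\,d^{\pi_d}$. Only known pairs are queried, so fix a known $x$. Its count exceeds $9\zeta$, and hence $\mu(x)\ge4\zeta$.

Let $B_t$ be the number of insertions into its queue minus the number of queries to it, after round $t$. Step 3 gives
$$
\mathbb Ee^{-B_0}\le e^{-(1-1/e)\mu(x)}\le e^{-2\zeta}.
$$
In round $t$, the insertions are three independent Bernoulli variables with mean $p=d^{\pi_{d_t}}(x)/H$. The query is an independent Bernoulli variable with mean $d_t(x)/(3H)\le p$. Given the entire past, including the contents of the queues,
$$
\mathbb E\big[e^{-(B_t-B_{t-1})}\mid\text{past}\big]\le\exp\big((e-1)p-3(1-1/e)p\big)\le1 .
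$$
So $e^{-B_t}$, stopped when the algorithm aborts, is a supermartingale. By Ville's inequality, $B_t$ becomes negative with probability at most $e^{-2\zeta}$.

The number of episodes requested in Step 4 is dominated by a binomial variable with mean $3K$. It exceeds $6K$ with probability at most $e^{-K}$. In total, the algorithm aborts with probability $O(1/K)$.

**Coupling.** Draw independent variables $Z_{x,i}\sim P(\cdot|x)$. Let the $i$-th visit to $x$ after Step 1 move to $Z_{x,i}$. Consider also an ideal run of Algorithm 1 with the same internal randomness, whose $i$-th query to $x$ is answered by $Z_{x,i}$.

The ideal run has exactly the law of a generative-model run, so Theorem 1 applies to it. The queues are first-in-first-out, so the real and ideal outputs agree unless the algorithm aborts. Suboptimality never exceeds $2H$. Combining Theorem 1, with $n=HK$ and $N\le HSA$, with (7) and (8) completes the proof. ∎

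### C.2 Proof of Theorem 3

The construction combines state-wise exponential weights (Even-Dar et al., 2009; Xie et al., 2021), a policy cover (Agarwal et al., 2020) and a reward player (Zahavy et al., 2021). For an integer $T$, put
$$
\omega=\log(eAT),\qquad \eta=\omega\sqrt{S/(AT)},\qquad \xi=6H\omega/(\eta T).
$$
We obtain error $O(H^3\omega\sqrt{SA/T})$ from at most $H(H+1)T$ episodes, which implies the theorem. We may assume $T\ge36H^2SA\omega^2$, since the bound is otherwise trivial. Then $\eta A\le1$ and $\xi\le1$.

We build mixture policies $\sigma_1,\dots,\sigma_H$ in order, with $\sigma_1$ arbitrary. For $s\in\mathcal S_h$, let $\nu(s)$ be the probability that $\sigma_h$ reaches $s$. Call $s$ *good* if $\nu(s)\ge\xi$, and *bad* otherwise. Let $q(s)$ be the probability that $\pi^\star$ reaches $s$ with all earlier states good. Define
$$
\kappa_h=\sum_{s\in\mathcal S_h}q(s)\min\{1,\xi/\nu(s)\}.
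$$

**A stage of depth $k$.** A stage has $T$ rounds. Round $t$ uses a reward $\rho_t\ge0$ that is determined by the past and sums to at most 1 along any trajectory. Its policy is $\pi_t(a|s)\propto\exp(\eta\sum_{i<t}\widehat Q_i(s,a))$.

For each $h\le k$, run one episode that follows $\sigma_h$ up to layer $h$, takes a uniform action, and then follows $\pi_t$. At the layer-$h$ pair of that episode, set $\widehat Q_t$ to $A$ times the return from layer $h$ onward. Set all other entries to zero. Finally, run one episode of $\pi_t$, and let $\tau_t\in\{0,1\}^{\mathcal X}$ record its visits.

Let $Q_t$ and $V_t$ be the true value functions of $\pi_t$ under $\rho_t$. Condition on the earlier stages. In layers up to $k$,
$$
\mathbb E_t\widehat Q_t(s,a)=\nu(s)Q_t(s,a),\qquad
\mathbb E_t\sum_a\pi_t(a|s)\widehat Q_t(s,a)^2\le A\nu(s).
$$
Since $\eta\widehat Q_t\le1$, exponential weights has regret at most $(\log A)/\eta+\eta\sum_{t,a}\pi_t(a|s)\widehat Q_t(s,a)^2$ at $s$. For good $s$ and every $a$, this gives
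$$
\frac1T\,\mathbb E\sum_t[Q_t(s,a)-V_t(s)]\le\frac{\xi}{6H\nu(s)}+\eta A .
$$

Stop $\pi^\star$ when it reaches a bad state in the first $k$ layers, or when it leaves layer $k$. Let $Y_t$ be its expected $\rho_t$-reward before stopping, plus the expected value of $V_t$ at the stopping state. Telescoping along its trajectory gives
$$
\frac1T\,\mathbb E\sum_t[Y_t-V_t(s_0)]\le\frac1{6H}\sum_{h\le k}\kappa_h+H\eta A.\tag{9}
$$

**Building $\sigma_h$.** For $h\ge2$, run a stage of depth $h-1$. The reward is $\min\{1,T\xi/c_t(s)\}$ at $s\in\mathcal S_h$ and zero elsewhere, where $c_t(s)$ counts the visits to $s$ in $\tau_1,\dots,\tau_{t-1}$. Let $\sigma_h$ be the uniform mixture of $\pi_1,\dots,\pi_T$.

Summing the rewards along the episodes $\tau_t$ gives $\frac1T\mathbb E\sum_tV_t(s_0)=O(S\xi\omega)$. For each $s$, (5) shows that the final count is at most $2T\nu(s)+\omega$, except with probability $e^{-\omega}\le\xi$. On that event, because $\omega\le T\xi$, the reward at $s$ is at least $\frac13\min\{1,\xi/\nu(s)\}$ in every round.

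On $\mathcal S_h$, the function $V_t$ equals this reward and $q$ depends only on earlier stages. Also $Y_t\ge\sum_{s\in\mathcal S_h}q(s)V_t(s)$. Hence (9) implies
$$
\mathbb E\kappa_h\le O(S\xi\omega+H\eta A)+\frac1{2H}\sum_{j<h}\mathbb E\kappa_j .
$$
Since $\kappa_1=\xi$, we obtain $\max_h\mathbb E\kappa_h=O(H\omega\sqrt{SA/T})$.

**Optimizing $F$.** Run a final stage of depth $H$ with $\rho_t=(1+r_t)/(2H)$ and $r_1=0$. Let $u_t$ maximize $F(u)-\langle r_t,u\rangle$ over vectors that are probability distributions on each layer. Let $r_{t+1}$ be the Euclidean projection of $r_t-\sqrt{N/(HT)}\,(\tau_t-u_t)$ onto $[-1,1]^{\mathcal X}$. Output the uniform mixture $\widehat\pi$ of this stage's policies.

The policy $\pi^\star$ stops at a bad state with probability at most $\sum_h\kappa_h$. So (9) gives
$$
\frac1T\,\mathbb E\sum_t\langle r_t,d^{\pi^\star}-d^{\pi_t}\rangle\le O\big(H^3\omega\sqrt{SA/T}\big).\tag{10}
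$$
Write $\bar\tau$ and $\bar u$ for time averages. Since $\|\tau_t-u_t\|_2^2\le2H$, the regret bound of projected gradient descent is
$$
\frac1T\sum_t\langle r_t,\tau_t-u_t\rangle\le-\|\bar\tau-\bar u\|_1+2\sqrt{NH/T}.\tag{11}
$$
By the choice of $u_t$, we have $J^\star\le F(u_t)+\langle r_t,d^{\pi^\star}-u_t\rangle$. Average over $t$ and use $\mathbb E_t\tau_t=d^{\pi_t}$, concavity, (10) and (11):
$$
J^\star\le\mathbb E\big[F(\bar u)-\|\bar\tau-\bar u\|_1\big]+O\big(H^3\omega\sqrt{SA/T}\big).
$$
By the Lipschitz property, the bracket is at most $J(\widehat\pi)+\|\bar\tau-d^{\widehat\pi}\|_1$. Orthogonality of martingale increments gives
$$
\mathbb E\|\bar\tau-d^{\widehat\pi}\|_1\le\sum_x\sqrt{\mathbb E\,d^{\widehat\pi}(x)/T}\le\sqrt{NH/T},
$$
which completes the proof. ∎

### C.3 Proof of Corollary 2

Suboptimality is nonnegative. By Markov's inequality, a run with expected error $\varepsilon/4$ is $\varepsilon/2$-optimal with probability at least $1/2$. Make $O(\log(1/\delta))$ independent runs.

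The empirical occupancy of a policy over $M$ episodes has expected $\ell_1$ error at most $\sqrt{NH/M}$. Medians of repeated plug-in estimates therefore evaluate every output to within $\varepsilon/4$, with high probability, using $\widetilde O(H^2SA/\varepsilon^2)$ episodes. Selecting the best output gives high-probability versions of Theorems 2 and 3.

For task 1, take $F$ to be the negative distance. For task 2, take $F(d)=\min_{r\in\mathcal R}\langle r,d-\widehat d\rangle$ and compare with $d^E$. Both utilities satisfy Assumption 1.

For task 3, let $v^\star$ be the constrained optimum. Given a threshold $v$, optimize $\min\{F-v,G_1,\dots,G_m\}$ and evaluate the output, both to accuracy $\varepsilon/4$. Accept $v$ if the estimate is at least $-\varepsilon/2$. Every $v\le v^\star$ is accepted, and every accepted output has utility at least $-3\varepsilon/4$. Bisection on $[F(0)-H,F(0)+H]$ finds an accepted $v\ge v^\star-\varepsilon/4$ in $O(\log(2H/\varepsilon))$ calls. A union bound over these calls completes the proof. ∎
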